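\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[margin=2.2cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{\textbf{Lossless Sparsification of State Feedback\\ for Plants with Few Disturbance and Output Channels}}
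\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse-feedback control puts a price on each nonzero entry, or link, of the feedback gain. This paper asks how many links are needed when no closed-loop performance may be given up. The plant has $n$ states and $m$ inputs, and its disturbance, cost and polytopic uncertainty act through $\ell\geq1$ disturbance channels and $q$ output channels. No other structure is assumed.
First, every gain outside a proper algebraic set can be replaced by a gain with at most $(q+2\ell+1)n$ links that gives the same closed loop, up to a change of state coordinates. The sparsity pattern depends only on the plant. If $\ell^3\leq2n$, then $(q+\ell+3)n$ links suffice, while $(q+\ell)n$ are necessary for generic plants with $q\geq1$, $m\geq q+\ell$ and $\ell$ dividing $n$.
Second, the closed-loop poles and transfer matrix of every gain, without exception, can be reproduced with at most $(q+(\ell+3)(1+\ln m))n$ links.
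Third, the optimal $\mathcal H_2$ guaranteed cost is approached by gains with at most $(q+2)n-1$ links, whatever $\ell$ is. In particular, a quadratically stabilizable polytope whose uncertainty has row rank $r$ needs at most $(r+2)n-1$ links, and some need $(r+1)n$.
The bounds are useful when there are few channels compared with $m$. They do not control the size of inputs that the cost leaves unweighted.
\end{abstract}

\section{Introduction}

A static state feedback for a plant with $n$ states and $m$ inputs uses up to $mn$ communication links. Sparse-feedback linear-quadratic (LQ) control tries to remove most of them by adding the penalty $\gamma\Vert K\Vert_0$ to the cost. Feng, Ni and Zhang \cite{FNZ} study this problem for plants with polytopic uncertainty. They restrict the Lyapunov matrix to be diagonal and develop convergent algorithms for relaxations of the restricted problem. The restriction can be infeasible, and their theory does not say how many links a good controller needs. That number is the subject of this paper.

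Our starting point is a parameter count. A closed loop of order $n$ with $\ell$ disturbance inputs and $q$ controlled outputs has at most $(q+\ell)n$ input--output parameters, which may be far fewer than $mn$. Many gains should therefore give the same closed loop, and one may hope that one of them is sparse. The count alone does not prove this, because the equations are nonlinear, the solution must be real, and the plant may be degenerate. We show that the count is nevertheless correct, up to lower-order terms, for every plant and almost every gain.

\subsection{Related Works}

\noindent\textbf{1) Optimization-based sparse feedback.}
The penalized $\mathcal H_2$ problem was popularized by Lin, Fardad and Jovanovi\'c \cite{LFJ}. Convex approaches promote zero rows or columns \cite{PKS} or impose structure on the Lyapunov matrix \cite{FZPK,FNZ}. A nonconvex method that converges to critical points is given in \cite{FLN}. In \cite{AB}, a given controller of an uncertain plant is sparsified by rank-constrained optimization. These methods search for a good trade-off, but do not bound the number of links in advance. For spatially decaying plants, the optimal gain can be truncated with a controlled loss \cite{MS}. We assume no spatial structure and lose no performance, but we need few channels.
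\\[0.5em]
\textbf{2) Pole assignment and realization with few parameters.}
Heymann's lemma \cite{Heymann} reduces pole assignment to one input by a preliminary feedback, with no bound on the support of that feedback. Casti \cite{Casti} asks which states can be left unmeasured. Katewa and Pasqualetti \cite{KP} place poles on a prescribed pattern, assuming that this is feasible. Exact model matching \cite{WD} decides which transfer matrices an unconstrained state feedback can produce. Closest in spirit is the work of Du and Li \cite{DL}, who search for a realization with a prescribed sparsity pattern by solving polynomial equations for a similarity. In our problem the plant is fixed, only the gain may change, and a pattern that works has to be found.
\\[0.5em]
\textbf{3) Polynomial and geometric methods.}
Our proofs use polynomial null vectors of the system pencil, Kronecker's observation that a null vector of least degree has independent coefficients \cite[Ch.~XII]{Gantmacher}, and the controllability subspaces of Wonham and Morse \cite{Wonham}. Raising a rank by changing one entry at a time is the device Olshevsky used for minimal controllability \cite{Olshevsky}. The new point is that, for two suitable matrices, this greedy process cannot get stuck too early, and that the resulting rank conditions yield an exact sparse replacement for almost every gain.

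\subsection{Contributions}

\textbf{1)} For every plant with $\ell\geq1$ disturbance channels and $q$ output channels, we construct one architecture with at most $q+2\ell-1$ unrestricted rows and fewer than $2n$ further links of fixed weights. Almost every gain is equivalent to a gain with this architecture (Theorem \ref{thm:main}). A refinement needs at most $(q+\ell+3)n$ links when $\ell^3\leq2n$. For generic plants with $q\geq1$, $m\geq q+\ell$ and $\ell\mid n$, this is within $3n$ of the truth, even if the closed loop only has to be approximated arbitrarily well (Theorem \ref{thm:lower}).

\textbf{2)} For every gain, including the exceptional ones, the same poles and transfer matrix can be obtained with $O((q+\ell\log(2m))n)$ links (Theorem \ref{thm:every}).

\textbf{3)} For the guaranteed cost, only $q$ matters: the unrestricted optimum is approached on one pattern with at most $(q+2)n-1$ links (Theorem \ref{thm:gc}). The worst-case number of links for quadratic stabilization under uncertainty of row rank $r$ lies between $(r+1)n$ and $(r+2)n-1$ (Proposition \ref{prop:robust}).

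\textbf{4)} A sparse robust controller can therefore be designed in two steps: solve the usual dense problem with a full Lyapunov matrix, and then sparsify by linear algebra. If the cost weights every input, then $q\geq m$ and our bounds give no saving at equal cost. In that case they still bound the number of links for large $\gamma$ (Section \ref{sec:link}).

\medskip
\textit{Notation.} Write $[n]=\{1,\dots,n\}$. The $i$-th unit vector is $e_i$, and $I_n$ is the identity matrix. For a matrix or vector $Z$, $\Vert Z\Vert_0$ is the number of nonzero entries, and $Z_{\cI}$ consists of the rows indexed by $\cI$. The Moore--Penrose inverse $Z^\dagger$ is a rational function of $Z$ on the set of matrices of full rank. A property holds \emph{generically} if it holds outside the zero set of a nonzero polynomial. Empty blocks are omitted.

Section \ref{sec:form} sets up the problem. Section \ref{sec:generic} treats generic gains and proves the lower bound. Section \ref{sec:every} treats arbitrary gains, and Section \ref{sec:gc} treats the guaranteed cost. Section \ref{sec:link} returns to the penalized problem, and Section \ref{sec:ex} gives examples.

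\section{Sparse-Feedback Formulation}\label{sec:form}

Consider the system
\begin{equation*}
\dot x=\widehat Ax+\widehat Bu+E_0w,\qquad z=C_0x+D_0u,\qquad u=-Kx,
\end{equation*}
with $x\in\R^n$ and $u\in\R^m$. The unknown pair $(\widehat A,\widehat B)$ lies in the convex hull of $(A_i,B_i)$, $i\in[M]$. Let $J_{\rm wc}(K)$ be the largest squared $\mathcal H_2$-norm from $w$ to $z$ over this polytope, with $J_{\rm wc}(K)=\infty$ unless every $\widehat A-\widehat BK$ is Hurwitz. A \emph{certificate} for $K$ is a matrix $P\succ0$ with
\begin{equation}\label{eq:lmi}
(A_i-B_iK)P+P(A_i-B_iK)^\top+E_0E_0^\top\prec0,\qquad i\in[M].
\end{equation}
Its \emph{value} is $\Tr\big((C_0-D_0K)P(C_0-D_0K)^\top\big)$. The \emph{guaranteed cost} $J_{\rm g}(K)$ is the infimum of these values, with $\inf\emptyset=\infty$. Since $P$ can be scaled, $J_{\rm g}(K)$ is finite exactly when $K$ is quadratically stabilizing, whatever the weights are. The sparse-feedback problem is
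\begin{equation}\label{eq:pen}
\min_{K\in\R^{m\times n}}\ J(K)+\gamma\Vert K\Vert_0,\qquad J\in\{J_{\rm wc},J_{\rm g}\}.
\end{equation}
For $J=J_{\rm g}$, this is the problem of \cite{FNZ} before the diagonal restriction is imposed, written with strict inequalities.

Put $(A,B)=(A_1,B_1)$. Let the columns of $E\in\R^{n\times\ell}$ be a basis for the span of the columns of $E_0$ and of all $[A_i-A,\,B_i-B]$. Let the rows of $[C,D]\in\R^{q\times(n+m)}$ be a basis for the span of the rows of $[C_0,D_0]$ and of all $[A_i-A,\,B_i-B]$. Every member of the polytope then has the form
\begin{equation}\label{eq:lft}
[\widehat A,\widehat B]=[A,B]+E\Delta[C,D].
\end{equation}
For a known plant, $\ell=\rank E_0$ and $q=\rank[C_0,D_0]$. If only stability matters, we set $E_0$, $C_0$ and $D_0$ to zero. The resulting value of $q$ is denoted by $r$ and called the \emph{row rank of the uncertainty}.

From now on, a \emph{plant} is any tuple $(A,B,E,C,D)$ of these sizes. In Sections \ref{sec:generic} and \ref{sec:every}, the only standing assumption is $\rank E=\ell\geq1$. Write
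\begin{equation*}
F_K=A-BK,\quad H_K=C-DK,\quad \chi_K(s)=\det(sI_n-F_K),\quad G_K(s)=H_K(sI_n-F_K)^{-1}E.
\end{equation*}

\begin{definition}
Two gains are \emph{equivalent}, written $K'\sim K$, if some invertible $T$ satisfies
\begin{equation*}
F_{K'}T=TF_K,\qquad TE=E,\qquad H_{K'}T=H_K.
\end{equation*}
\end{definition}

\begin{remark}\label{rem:inv}
Equivalent gains have the same $\chi_K$ and $G_K$. Moreover, $(F_{K'}+E\Delta H_{K'})T=T(F_K+E\Delta H_K)$ for every $\Delta$. By \eqref{eq:lft}, one similarity thus identifies the two closed loops for all members of the polytope. Hence robust stability, $J_{\rm wc}$, $J_{\rm g}$ and the worst-case $\mathcal H_\infty$-norm are preserved.
\end{remark}

\begin{remark}\label{rem:ops}
Two operations will be used repeatedly. To \emph{absorb} rows $K_{\cI}=L$ is to substitute $u_{\cI}=-Lx$ into the plant, which gives a plant with $m-|\cI|$ inputs. To \emph{restrict} to a subspace of dimension $d$ is to choose $d$ of the $n$ state coordinates that form a coordinate system on it. A gain written in these coordinates extends to $\R^n$ by zero columns, with no new links.
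\end{remark}

\section{Lossless Sparsification of Generic Gains}\label{sec:generic}

We first describe a family of transformations that preserve the closed loop. We then choose $O(n)$ links that make this family large enough, and finally prove the upper and lower bounds.

\subsection{Null Sequences and Equivalent Gains}

For $h\geq0$, let
\begin{equation*}
\cC_h(K)=[E,F_KE,\dots,F_K^{h-1}E],\qquad \cR_h=\im[B,AB,\dots,A^{h-1}B],\qquad \rho_h=\dim\cR_h.
\end{equation*}
The space $\cR_h$ does not change if $A$ is replaced by $F_K$.

\begin{definition}
A \emph{null sequence of length $h$} is a sequence $(x_t,u_t)_{t\in\mathbb Z}$ that vanishes outside $0\leq t<h$ and satisfies
\begin{equation*}
x_{t+1}=Ax_t+Bu_t,\qquad Cx_t+Du_t=0\qquad\text{for all }t.
\end{equation*}
These sequences form a linear space $\cN_h$, and their initial inputs $u_0$ form a subspace $\cU_h\subseteq\R^m$.
\end{definition}

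The index $t$ labels the coefficients of a polynomial null vector of the system pencil; it is not physical time. Note that $x_0=x_h=0$ and $x_t\in\cR_t$. We have
\begin{equation}\label{eq:dim}
(m-q)h-\rho_h\ \leq\ \dim\cN_h\ \leq\ h\dim\cU_h .
\end{equation}
For the first inequality, the inputs $u_0,\dots,u_{h-1}$ determine the states, and they are subject to $qh$ output equations and to $x_h=0$, where $x_h$ ranges in $\cR_h$. For the second, if $u_0=\dots=u_{t-1}=0$, then shifting the sequence to the left shows that $u_t\in\cU_h$.

\begin{lemma}\label{lem:exchange}
Let $K$ be a gain and $F=F_K$. Let $X_t\in\R^{n\times n}$ and $U_t\in\R^{m\times n}$, $0\leq t<h$, be such that each column of $(X_t,U_t)_t$ belongs to $\cN_h$ and $X_t\cC_{h-1}(K)=0$ for all $t$. Put
\begin{equation}\label{eq:XY}
X=\sum_{t=0}^{h-1}X_tF^{h-1-t},\qquad Y=\sum_{t=0}^{h-1}U_tF^{h-1-t},\qquad T=I_n+X.
\end{equation}
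If $T$ is invertible, then $K'=(K-Y)T^{-1}$ is equivalent to $K$. If, in addition, $\cI\subseteq[m]$ and $L$ satisfy
\begin{equation}\label{eq:target}
\sum_{t=0}^{h-1}\big((U_t)_{\cI}+LX_t\big)F^{h-1-t}=K_{\cI}-L,
\end{equation}
then $K'_{\cI}=L$.
\end{lemma}

\begin{proof}
Since $X_0=0$, the sum for $X$ involves only powers $F^j$ with $j\leq h-2$. Hence $XE=0$ and $TE=E$. The equations of a null sequence give $CX+DY=0$ and, with $X_h=0$,
\begin{equation*}
AX+BY=\sum_{t=0}^{h-1}X_{t+1}F^{h-1-t}=XF.
\end{equation*}
Therefore $F_{K'}T=F+AX+BY=TF$ and $H_{K'}T=H_K+CX+DY=H_K$. Finally, \eqref{eq:target} reads $Y_{\cI}+LX=K_{\cI}-L$, that is, $(K-Y)_{\cI}=LT$.
\end{proof}

To solve \eqref{eq:target}, we will use the linear map
\begin{equation*}
\cE_L\colon\cN_h\to(\R^{\cI})^h,\qquad (x_t,u_t)_t\mapsto\big((u_t)_{\cI}+Lx_t\big)_{0\leq t<h}.
\end{equation*}
In a fixed basis of $\cN_h$, it is a matrix that depends affinely on $L$.

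\subsection{Choosing the Fixed Links}

We need a sparse gain $K$ for which $\cC_h(K)$ has full column rank and $\cE_{K_{\cI}}$ is onto. Both properties will be obtained one link at a time.

\begin{lemma}\label{lem:rank}
Let $Z(\theta)$ be a polynomial matrix. If $Z'(0)v\notin\im Z(0)$ for some $v\in\ker Z(0)$, then $\rank Z(\theta)>\rank Z(0)$ for all but finitely many $\theta$.
\end{lemma}

\begin{proof}
Choose $v_1,\dots,v_k$ so that the vectors $Z(0)v_j$ form a basis of $\im Z(0)$. The vectors $Z(\theta)v_1,\dots,Z(\theta)v_k$ and $Z(\theta)v/\theta$ are polynomial in $\theta$ and are independent at $\theta=0$.
\end{proof}

\begin{lemma}\label{lem:spread}
There are an integer $b\geq1$ and a gain $K^0$ with $\Vert K^0\Vert_0\leq\min\{n-\ell,\ell b\}$ such that $\cC_b(K^0)$ has full column rank and
\begin{equation}\label{eq:rho}
\cR_h\subseteq\im\cC_{h+1}(K^0),\qquad \rho_h\leq\ell(h+1)-1\qquad\text{for all }h\geq b.
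\end{equation}
\end{lemma}

\begin{proof}
For a gain $K$, let $b=b(K)\geq1$ be the largest integer for which $\cC_b(K)$ has full column rank. Put $\phi(K)=\rank\cC_{b+1}(K)$, so that $\ell\leq\phi(K)\leq\min\{n,\ell(b+1)\}$. We claim that, if $\cR_b\not\subseteq\im\cC_{b+1}(K)$, then $\phi$ can be increased by changing one entry of $K$.

Write $F=F_K$. By the choice of $b$, there are $w_0,\dots,w_b\in\R^\ell$ with $w_0\neq0$ and $\sum_{t=0}^bF^{b-t}Ew_t=0$. Define $\xi_0=0$ and $\xi_{t+1}=F\xi_t+Ew_t$, so that this sum is $\xi_{b+1}$. For $1\leq t\leq b$, the vector $\xi_t$ lies in $\im\cC_t(K)$ but not in $\im\cC_{t-1}(K)$. Hence $\xi_1,\dots,\xi_b$ are independent.

Replace $K$ by $K+\theta\Xi$ and keep the $w_t$ fixed. The derivative of $\xi_{b+1}$ at $\theta=0$ is
\begin{equation*}
-\sum_{t=1}^bF^{b-t}B\,\Xi\xi_t .
\end{equation*}
The vectors $\Xi\xi_t$ can be prescribed freely, so this derivative ranges over all of $\cR_b$. By linearity, it lies outside $\im\cC_{b+1}(K)$ for some $\Xi=e_ie_j^\top$. By Lemma \ref{lem:rank}, all but finitely many $\theta$ raise the rank of $\cC_{b+1}$ and keep $\cC_b$ of full column rank. Such a change increases $\phi$, which proves the claim.

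Start from $K=0$ and apply the claim until $\cR_b\subseteq\im\cC_{b+1}(K)$. The final gain $K^0$ is reached after at most $\phi(K^0)-\ell$ steps. With $F=F_{K^0}$ and $h\geq b$, we have $\cR_h=\sum_{j=0}^{h-b}F^j\cR_b\subseteq\im\cC_{h+1}(K^0)$. The last matrix has $\ell(h+1)$ columns, and they are dependent.
\end{proof}

A sparse form of Heymann's lemma follows at once.

\begin{corollary}\label{cor:pole}
If $(A,B)$ is controllable, then every real monic polynomial of degree $n$ equals $\chi_K$ for some $K$ with $\Vert K\Vert_0\leq2n-1$. Moreover, $K$ can be chosen so that $(F_K,Be_i)$ is controllable for some $i$.
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:spread} with $E=Be_i\neq0$. By \eqref{eq:rho}, the single-input pair $(F_{K^0},Be_i)$ is controllable. Assign its poles by changing row $i$ of $K^0$.
\end{proof}

\begin{lemma}\label{lem:onto}
Suppose that $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$ has full column rank, and let $h,k\geq1$ be integers with $k\leq m-q-\rho_h/h$. Then there is a set $\cI\subseteq[m]$ of size $k$ with the following property. Any gain $K^0$ can be changed in at most $\rho_{h-1}$ entries into a gain $K^\star$ for which $\cE_{K^\star_{\cI}}$ is onto. A given polynomial that is nonzero at $K^0$ can be kept nonzero at $K^\star$.
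\end{lemma}

\begin{proof}
By \eqref{eq:dim}, $\dim\cN_h\geq kh$ and $\dim\cU_h\geq k$. Choose $\cI$ of size $k$ so that $u\mapsto u_{\cI}$ maps $\cU_h$ onto $\R^{\cI}$.

\emph{Step 1: for every $L$, the image of $\cE_L$ has codimension at most $\rho_{h-1}$.}
Take $k$ elements of $\cN_h$ whose values $(u_0)_{\cI}$ are the unit vectors, and delay each of them by $0,1,\dots,h-1$ steps. Let $\mathcal D$ be the span of these $kh$ sequences. The map $(x_t,u_t)_t\mapsto((u_t)_{\cI}+Lx_t)_{0\leq t<h}$ is triangular on them with unit diagonal, so it maps $\mathcal D$ bijectively onto $(\R^{\cI})^h$. Every element of $\mathcal D$ has $x_h\in\cR_{h-1}$. Those with $x_h=0$ thus form a subspace of codimension at most $\rho_{h-1}$. Setting their terms with $t\geq h$ to zero turns them into elements of $\cN_h$.

\emph{Step 2: if $\cE_L$ is not onto, its rank can be raised by changing one entry of $L$.}
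Since $\dim\cN_h\geq kh$, the kernel of $\cE_L$ is nonzero. Choose a nonzero element $(x_t,u_t)_t$ of the kernel with the least possible length $d+1$. Then $u_0\neq0$, since otherwise it could be shifted to the left. As $Du_0=0$, the rank assumption gives $x_1=Bu_0\neq0$. Hence $d\geq1$.

The states $x_1,\dots,x_d$ are independent. Indeed, suppose that $\sum_{i=1}^j\alpha_ix_i=0$ with $\alpha_j\neq0$ and $j\leq d$. The sequence
\begin{equation*}
(x'_t,u'_t)=\sum_{i=1}^j\alpha_i(x_{t+i-j},u_{t+i-j})
\end{equation*}
vanishes for $t<0$, and it has $u_0'=\alpha_ju_0\neq0$ and $x'_j=0$. Setting its terms with $t\geq j$ to zero gives a kernel element of length $j\leq d$, a contradiction.

The delays of $(x_t,u_t)_t$ by $\tau=0,\dots,h-1-d$ also lie in the kernel. The derivative of $\cE_{L+\theta\Xi}$ maps the delay by $\tau$ to $(\Xi x_{t-\tau})_{0\leq t<h}$. By the independence just proved, as $\Xi$ and $\tau$ vary, these vectors span all sequences in $(\R^{\cI})^h$ whose term at $t=0$ is zero. On the other hand, by the choice of $\cI$, the term at $t=0$ of an element of $\im\cE_L$ can be arbitrary. Since $\cE_L$ is not onto, one of these derivatives lies outside $\im\cE_L$. By linearity we may take $\Xi$ to have a single nonzero entry, and Lemma \ref{lem:rank} applies.

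By Step 1, Step 2 is needed at most $\rho_{h-1}$ times. Each time, keeping the given polynomial nonzero excludes only finitely many further values of $\theta$.
\end{proof}

\subsection{The Sparsification Map}

The next lemma passes from rank conditions at one gain to a statement about generic gains.

\begin{lemma}\label{lem:map}
Let $h$, $\cI$ and $K^\star$ be such that $\cE_{K^\star_{\cI}}$ is onto. In each of the following cases there is a rational map $\Pi$, defined at $K^\star$ and for generic $K$, with $\Pi(K)\sim K$.
\begin{enumerate}
\item[(a)] If $\cC_h(K^\star)$ has full column rank, then $\Pi(K)_{\cI}=K^\star_{\cI}$. Moreover, $\Pi$ is defined at, and fixes, every $K$ for which $K_{\cI}=K^\star_{\cI}$ and $\cC_h(K)$ has full column rank.
\item[(b)] If $K^\star$ maximizes $\rank\cC_{h-1}$ over all gains, and the rows $\cJ\subseteq[n]$ of $\cC_{h-1}(K^\star)$ form a basis of its row space, then $\Pi(K)_{\cI}-K^\star_{\cI}$ is supported on the columns $\cJ$.
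\end{enumerate}
\end{lemma}

\begin{proof}
Write $F=F_K$ and $\cC=\cC_{h-1}(K)$. We construct matrices $L,V_0,\dots,V_{h-1}$, rational in $K$, such that
\begin{equation}\label{eq:V}
V_t\cC=0,\qquad \sum_{t=0}^{h-1}V_tF^{h-1-t}=K_{\cI}-L,
\end{equation}
and such that $L=K^\star_{\cI}$ and all $V_t=0$ at $K=K^\star$.

In case (a), let $\cC_h(K)$ have full column rank. Put $L=K^\star_{\cI}$ and $Q=I_n-\cC\cC^\dagger$, and let $\mathcal O$ have the block rows $QF^{h-1},\dots,QF,Q$. This matrix has full column rank. To see this, let $x\neq0$ and $Qx=0$. Then $x=\sum_{i=0}^jF^iEw_i$ with $w_j\neq0$ and $j\leq h-2$. Hence $F^{h-1-j}x\notin\im\cC$, so $QF^{h-1-j}x\neq0$. Now \eqref{eq:V} holds for
\begin{equation}\label{eq:Va}
[V_0,\dots,V_{h-1}]=(K_{\cI}-L)\,\mathcal O^\dagger\,\mathrm{diag}(Q,\dots,Q).
\end{equation}

In case (b), let the rows $\cC_{\cJ}$ be independent. By maximality they span the row space of $\cC$. Thus $\Gamma(K)=\cC\,(\cC_{\cJ})^\dagger(I_n)_{\cJ}$ is supported on the columns $\cJ$ and satisfies $\Gamma(K)\cC=\cC$. Now \eqref{eq:V} holds for
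\begin{equation*}
L=K^\star_{\cI}+(K_{\cI}-K^\star_{\cI})\Gamma(K),\qquad V_{h-1}=K_{\cI}-L,\qquad V_t=0\quad(t<h-1).
\end{equation*}

In both cases, $\cE_L$ is onto at $K^\star$, and hence for generic $K$. Apply $\cE_L^\dagger$ to each column of $(V_t)_t$. This gives matrices $(X_t,U_t)_t$ whose columns lie in $\cN_h$ and which satisfy $(U_t)_{\cI}+LX_t=V_t$. The rows of each $X_t$ are linear combinations of the rows of $V_0,\dots,V_{h-1}$, so $X_t\cC=0$. The matrix $T$ in \eqref{eq:XY} is rational in $K$ and equals $I_n$ at $K^\star$. It is therefore invertible for generic $K$, and Lemma \ref{lem:exchange} applies to $\Pi(K)=(K-Y)T^{-1}$. The last assertion of (a) holds because \eqref{eq:Va} vanishes when $K_{\cI}=L$.
\end{proof}

\begin{theorem}\label{thm:main}
For every plant with $\rank E=\ell\geq1$, the following statements hold.
\begin{enumerate}
\item There are a set $\cI\subseteq[m]$ with $m-|\cI|\leq q+2\ell-1$, a matrix $L$ with $\Vert L\Vert_0<2n$, and a rational map $\Pi$ such that, for generic $K$,
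\begin{equation*}
\Pi(K)\sim K,\qquad \Pi(K)_{\cI}=L.
\end{equation*}
In particular, $\Vert\Pi(K)\Vert_0\leq(q+2\ell+1)n$.
\item There is a pattern of at most $(q+\ell+1)n+\max\{2n,\ell^3\}$ positions such that a generic gain is equivalent to a gain supported on this pattern.
\end{enumerate}
\end{theorem}

\begin{proof}
Choose a maximal independent set of columns of $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$. Every $K$ has the same $F_K$ and $H_K$ as a unique gain supported on the corresponding rows. This replacement is a linear map onto the space of such gains, so the preimage of a generic set is generic. We may therefore delete the other inputs and assume that $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$ has full column rank.

Take $b$ and $K^0$ from Lemma \ref{lem:spread}, and put
\begin{equation}\label{eq:p}
p=q+\ell+\lceil(\ell-1)/b\rceil\leq q+2\ell-1.
\end{equation}
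By \eqref{eq:rho}, $p\geq q+\rho_b/b$. If $m\leq p$, take $\cI=\emptyset$ and $\Pi(K)=K$. Otherwise, apply Lemma \ref{lem:onto} with $h=b$ and $k=m-p$, keeping $\cC_b$ of full column rank. For $L=K^\star_{\cI}$ we get
\begin{equation}\label{eq:L}
\Vert L\Vert_0\leq\min\{n-\ell,\ell b\}+\rho_{b-1}<2n.
\end{equation}
Lemma \ref{lem:map}(a) proves the first statement. If $b\geq\ell-1$, then $p\leq q+\ell+1$, and the second statement follows as well.

Now let $b\leq\ell-2$. Then \eqref{eq:rho} and \eqref{eq:L} give $\Vert L\Vert_0\leq\ell b+\ell(b+1)\leq\ell(2\ell-3)$. Absorb $L$. The new plant has $m'\leq q+2\ell-1$ inputs and still satisfies the rank assumption of Lemma \ref{lem:onto}. Its spaces $\cR_h$ are contained in the old ones, so the bounds on $\rho_h$ in \eqref{eq:rho} remain valid. If $m'\leq q+\ell+1$, we are done. Otherwise, set
\begin{equation*}
h=\ell-1,\qquad k=m'-q-\ell-1\leq\ell-2.
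\end{equation*}
Since $\rho_h\leq\ell^2-1=(\ell+1)h$, these values are admissible in Lemma \ref{lem:onto}.

Choose a gain $K^1$ of the new plant that maximizes $\rank\cC_{h-1}$, and choose a row basis $\cJ$ of that matrix. Then $|\cJ|\leq\ell(\ell-2)$. The gain $K^1\Gamma(K^1)$, with $\Gamma$ as in the proof of Lemma \ref{lem:map}, is supported on the columns $\cJ$. It agrees with $K^1$ on $\im\cC_{h-1}(K^1)$, so it has the same matrix $\cC_{h-1}$. Apply Lemma \ref{lem:onto} to this gain, keeping the rows $\cJ$ independent. At most $\rho_{h-1}\leq\ell(\ell-1)$ entries change. Lemma \ref{lem:map}(b) then gives a second rational map. It leaves $q+\ell+1$ rows unrestricted, and all other rows together occupy at most
\begin{equation*}
\ell(2\ell-3)+(\ell-2)\cdot\ell(\ell-2)+\ell(\ell-1)\leq\ell^3
\end{equation*}
fixed positions. The first map fixes a generic point of the affine space $\{K:K_{\cI}=L\}$, and the second is defined at a generic point of this space. Their composition is thus defined at some gain, and hence for generic $K$.
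\end{proof}

The construction for the first statement is collected in Algorithm \ref{alg}.

\begin{algorithm}[ht]
\caption{Lossless Sparsification}\label{alg}
\begin{algorithmic}
\State \textbf{Given}: a plant $(A,B,E,C,D)$ and a generic gain $K$
\State \textbf{Result}: an equivalent gain with at most $(q+2\ell+1)n$ links
\State Eliminate dependent columns of $\left[\begin{smallmatrix}B\\D\end{smallmatrix}\right]$, and set $K^\star=0$
\While{$\cR_b\not\subseteq\im\cC_{b+1}(K^\star)$, where $b=b(K^\star)$}
\State Change one entry of $K^\star$ so that $\phi(K^\star)$ increases
\EndWhile
\State Compute $p$ by \eqref{eq:p}; \textbf{if} $m\leq p$ \textbf{then return} $K$
\State Set $h=b$, and choose $\cI$ of size $m-p$ as in Lemma \ref{lem:onto}
\While{$\cE_L$ is not onto, where $L=K^\star_{\cI}$}
\State Change one entry of $K^\star_{\cI}$ to raise $\rank\cE_L$, keeping $\cC_b(K^\star)$ of full column rank
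\EndWhile
\State Compute $(V_t)_t$ by \eqref{eq:Va}, $(X_t,U_t)_t=\cE_L^\dagger(V_t)_t$, and $Y,T$ by \eqref{eq:XY}
\State \Return $(K-Y)T^{-1}$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:time}
Given a rational plant, an arbitrary rational gain $K$ and a rational $\varepsilon>0$, one can compute in deterministic polynomial time a gain $K_\varepsilon$ with $\Vert K_\varepsilon-K\Vert\leq\varepsilon$ and a gain equivalent to $K_\varepsilon$ with at most $(q+2\ell+1)n$ links.
\end{proposition}

\begin{proof}
The two loops of Algorithm \ref{alg} make fewer than $2n$ steps. In each step, for a suitable position, the unsuitable values of $\theta$ are roots of a nonzero product of two minors, whose degree is polynomial in $n$ and $m$. It therefore suffices to try all positions and polynomially many small integers $\theta$. The formula for $\Pi$ involves matrix powers of exponent at most $n$ and a bounded number of inversions. Along the line $K+\theta(K^\star-K)$, it can thus fail only at roots of a polynomial of polynomially bounded degree, which is nonzero at $\theta=1$. Trying polynomially many sufficiently small rational $\theta$ gives $K_\varepsilon$.
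\end{proof}

The exceptional gains do not affect optimal performance.

\begin{corollary}\label{cor:wc}
For the polytope of Section \ref{sec:form} with $\ell\geq1$, the infimum of $J_{\rm wc}$ over either pattern of Theorem \ref{thm:main} equals its infimum over all gains. In particular, if some gain stabilizes every member of the polytope, then so does a gain on that pattern.
\end{corollary}

\begin{proof}
Since the polytope is compact, the set where $J_{\rm wc}$ is finite is open, and $J_{\rm wc}$ is continuous on it. Generic gains are dense, so Theorem \ref{thm:main} and Remark \ref{rem:inv} give the result.
\end{proof}

\subsection{Optimality of the Number of Links}

Let $\Phi(K)$ be the vector of coefficients of $\chi_K$ and of the polynomial matrix $\chi_KG_K$.

\begin{theorem}\label{thm:lower}
Let $q\geq1$, $m\geq q+\ell$, and let $\ell$ divide $n$. For a generic plant and a generic gain $K$, the vector $\Phi(K)$ is not in the closure of $\{\Phi(K'):\Vert K'\Vert_0<(q+\ell)n\}$.
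\end{theorem}

\begin{proof}
Let $n=\ell\nu$. Consider first the plant with state $(x^0,\dots,x^{\nu-1})\in(\R^\ell)^\nu$ and
\begin{equation*}
\dot x^j=x^{j+1}\quad(j<\nu-1),\qquad \dot x^{\nu-1}=u'+w,\qquad z=u''.
\end{equation*}
Here $u'\in\R^\ell$, $u''\in\R^q$, and the other inputs have no effect. For $u'=-\sum_jK'_jx^j$ and $u''=-\sum_jK''_jx^j$, we have
\begin{equation*}
G_K=-\mathsf N\mathsf D^{-1},\qquad \mathsf D(s)=s^\nu I_\ell+\sum_{j<\nu}K'_js^j,\qquad \mathsf N(s)=\sum_{j<\nu}K''_js^j .
\end{equation*}
The matrices $\mathsf D$ and $\mathsf N$ are right coprime exactly when $(H_K,F_K)$ is observable. This holds on a nonempty open set: choose the $K'_j$ so that $F_K$ has distinct eigenvalues, and then choose the $K''_j$ generically. On this set, $G_K$ determines $\mathsf D$ and $\mathsf N$. Indeed, any other right fraction for $G_K$ has the form $(\mathsf D\mathsf R,\mathsf N\mathsf R)$ with $\mathsf R$ polynomial \cite[Sec.~6.5]{Kailath}. If $\mathsf D\mathsf R$ also has leading term $s^\nu I_\ell$, then $\mathsf R(s)\to I_\ell$ as $s\to\infty$, so $\mathsf R=I_\ell$.

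Thus $\Phi$ is injective on an open subset of a space of dimension $(q+\ell)n$. By the constant rank theorem, some minor of order $(q+\ell)n$ of its Jacobian is nonzero somewhere. This minor is a polynomial in the plant and the gain. Hence, for a generic plant, it is a nonzero polynomial in $K$, and $\Phi$ maps every open ball onto a set of dimension at least $(q+\ell)n$.

The gains with fewer than $(q+\ell)n$ links form a finite union of subspaces of dimension less than $(q+\ell)n$. Polynomial images and closures do not increase the dimension of a semialgebraic set \cite[Sec.~2.8]{BCR}. So the closure $\Sigma$ in the statement has dimension less than $(q+\ell)n$. The semialgebraic set $\Phi^{-1}(\Sigma)$ therefore contains no ball, and it lies in the zero set of a nonzero polynomial.
\end{proof}

\section{Exact Sparsification of Arbitrary Gains}\label{sec:every}

Exact requirements, such as disturbance decoupling or model matching, may force the gain into the exceptional set of Theorem \ref{thm:main}. These gains can also be sparsified. The pattern now depends on the gain, and the bound contains a logarithm.

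\begin{lemma}\label{lem:row}
If $m>q$ and $(F_K,E)$ is controllable, then $K$ is equivalent to a gain that has a row with at most $(\ell+2)n/(m-q)$ nonzero entries.
\end{lemma}

\begin{proof}
Let $F=F_K$ and $d=\lfloor n/(m-q)\rfloor$. By \eqref{eq:dim}, there is a null sequence $(x_t,u_t)_t$ of length $d+1$ with $(u_0)_i\neq0$ for some $i$. Let $K_i$ be row $i$ of $K$. The polynomial
\begin{equation*}
g(s)=\sum_{t=0}^d\big((u_t)_i+K_ix_t\big)s^{d-t}
\end{equation*}
has degree exactly $d$. Consider the space of row vectors
\begin{equation*}
\mathcal Y=\{y\in\R^{1\times n}:\ y\,\cC_d(K)=0,\ \ y\,g(F)x_t=0\text{ for }1\leq t\leq d\},
\end{equation*}
which has codimension at most $(\ell+1)d$. For $y\in\mathcal Y$, put $X_t=x_ty$, $U_t=u_ty$ and $L=K_i-y\,g(F)$. Since $Lx_t=K_ix_t$ for all $t$, both sides of \eqref{eq:target} equal $y\,g(F)$ for $h=d+1$ and $\cI=\{i\}$. By Lemma \ref{lem:exchange}, $L$ is row $i$ of an equivalent gain whenever $\det T\neq0$.

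The map $y\mapsto y\,g(F)$ is injective on $\mathcal Y$. This is clear if $d=0$. If $d\geq1$ and $y\,g(F)=0$, then the span of $y,yF,\dots,yF^{d-1}$ is invariant under $F$ and annihilates $E$, so $y=0$ by controllability. Hence $L$ ranges over an affine space of codimension at most $(\ell+1)d$. This space is parametrized by a set of free entries of $L$ that omits at most $(\ell+1)d$ entries, and $y$ is an affine function of the free entries.

Since $X=\sum_{t=1}^dx_t\,yF^{d-t}$, we have
\begin{equation*}
\det T=\det\Big(I_d+\big[yF^{d-t}x_{t'}\big]_{t,t'=1}^d\Big).
\end{equation*}
This is a polynomial of degree at most $d$ in the free entries, and it equals $1$ at $y=0$. Choose a monomial that occurs in it, and set to zero all free entries not in that monomial. The restricted polynomial is still nonzero. Thus $\det T\neq0$ at a point with at most $d$ nonzero free entries, and there $\Vert L\Vert_0\leq(\ell+2)d$.
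\end{proof}

\begin{theorem}\label{thm:every}
For every plant with $\rank E=\ell\geq1$ and every gain $K$, there is a gain $K'$ with
\begin{equation*}
\chi_{K'}=\chi_K,\qquad G_{K'}=G_K,\qquad \Vert K'\Vert_0\leq\big(q+(\ell+3)(1+\ln m)\big)n .
\end{equation*}
If $(F_K,E)$ is controllable, one can take $K'\sim K$.
\end{theorem}

\begin{proof}
Suppose first that $(F_K,E)$ is controllable. Apply Lemma \ref{lem:row}, absorb the sparse row, and repeat until at most $q$ inputs remain. Controllability is preserved, since the closed loop changes only by a similarity that fixes $E$. The resulting equivalent gain has at most
\begin{equation*}
qn+(\ell+2)n\sum_{j=1}^{m-q}\frac1j\leq\big(q+(\ell+2)(1+\ln m)\big)n
\end{equation*}
links.

In general, the reachable subspace of $(A,[B,E])$ is invariant under every $F_K$, and both $\chi_K$ and $G_K$ depend only on the restriction of $K$ to it. By Remark \ref{rem:ops}, we may assume that it is $\R^n$. Let $\mathcal W$ be the reachable subspace of $(F_K,E)$, and suppose that $\mathcal W\neq\R^n$. The pair induced by $(F_K,B)$ on $\R^n/\mathcal W$ is controllable. By Corollary \ref{cor:pole}, some feedback on this quotient keeps its characteristic polynomial and makes it controllable from one input $i$. Add this feedback to $K$. It vanishes on $\mathcal W$, so $\chi_K$ and $G_K$ do not change, and $(F_K,[E,Be_i])$ is now controllable. Apply the first case with $[E,Be_i]$ in place of $E$.
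\end{proof}

\section{Guaranteed Cost and Robust Stabilization}\label{sec:gc}

We return to the polytope of Section \ref{sec:form}. If the aim is to keep the guaranteed cost rather than the whole closed loop, the dependence on $\ell$ disappears. In particular, the disturbance may have full rank, as it does in \cite{FNZ}. The proof combines Corollary \ref{cor:pole} with the classical quotient by the largest output-nulling controllability subspace \cite{Wonham}.

\begin{theorem}\label{thm:gc}
For every polytope and all weights, there are a set $\cI\subseteq[m]$ with $m-|\cI|\leq q$ and a matrix $L$ with $\Vert L\Vert_0\leq2n-1$ such that the following holds. If a gain $K$ has a certificate of value $\alpha$, then some gain $K'$ with $K'_{\cI}=L$ has a certificate of value at most $\alpha$. Consequently,
\begin{equation*}
\inf\{J_{\rm g}(K):\Vert K\Vert_0\leq(q+2)n-1\}=\inf_KJ_{\rm g}(K).
\end{equation*}
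\end{theorem}

\begin{proof}
\emph{Step 1: the architecture.}
Let $\cG\subseteq\R^n\times\R^m$ be the span of all terms $(x_t,u_t)$ of all null sequences. Let $\cV$ be its projection to $\R^n$, and let $\cU=\{u:(0,u)\in\cG\}$. Since $[C,D]$ vanishes on $\cG$,
\begin{equation}\label{eq:G}
[C_0,D_0]\,g=0,\qquad [A_i,B_i]\,g=[A,B]\,g\in\cV\qquad(g\in\cG,\ i\in[M]).
\end{equation}
Every $\cU_h$ lies in $\cU$, so letting $h\to\infty$ in \eqref{eq:dim} gives $\dim\cU\geq m-q$. Choose a matrix $\pi$ of full row rank with kernel $\cV$, and complete the rows of $[\pi,0]$ to a basis of the annihilator of $\cG$. This gives
\begin{equation*}
\cG=\{(x,u):\ \pi x=0,\ \ Nx+\Lambda u=0\}.
\end{equation*}
Here $\ker\Lambda=\cU$. Since $\dim\cG=\dim\cV+\dim\cU$, the matrix $\Lambda$ has $m-\dim\cU\leq q$ rows, so it has full row rank. Let $\cI$ be the complement of a set of columns of $\Lambda$ that form a basis. Let $\Lambda^-$ be the right inverse of $\Lambda$ with $(\Lambda^-)_{\cI}=0$, and let $R$ be the basis matrix of $\cU$ for which $R_{\cI}$ is the identity.

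By \eqref{eq:G}, the pair $(A-B\Lambda^-N,\ BR)$ restricts to $\cV$. Every null sequence satisfies $u_t+\Lambda^-Nx_t\in\cU$, so its states are reachable from the origin for this pair. These states span $\cV$, and the restricted pair is therefore controllable. By Corollary \ref{cor:pole} and Remark \ref{rem:ops}, there is $L$ with $\Vert L\Vert_0\leq2n-1$ such that
\begin{equation*}
F_{\cV}=(A-B\Lambda^-N-BRL)|_{\cV}
\end{equation*}
is Hurwitz.

\emph{Step 2: the gain.}
Let $P$ be a certificate for $K$ of value $\alpha$. Put $\bar P=\pi P\pi^\top$ and $\sigma=P\pi^\top\bar P^{-1}$. Then $\pi\sigma$ is the identity. Also $\sigma\bar P\sigma^\top\preceq P$, because $P^{1/2}\pi^\top\bar P^{-1}\pi P^{1/2}$ is an orthogonal projection. Define
\begin{equation}\label{eq:Kgc}
K'=\Lambda^-\big(N-(N-\Lambda K)\sigma\pi\big)+RL .
\end{equation}
Then $K'_{\cI}=L$ and $N-\Lambda K'=(N-\Lambda K)\sigma\pi$. It follows that
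\begin{equation*}
(x,-K'x)-(\sigma\pi x,-K\sigma\pi x)\in\cG\qquad\text{for all }x\in\R^n.
\end{equation*}
Use coordinates adapted to $\R^n=\cV\oplus\im\sigma$, with $\pi x$ as the second block. By \eqref{eq:G}, in these coordinates
\begin{equation*}
A_i-B_iK'=\begin{bmatrix}F_{\cV}&*\\0&\bar F_i\end{bmatrix},\qquad
E_0=\begin{bmatrix}*\\ \pi E_0\end{bmatrix},\qquad
C_0-D_0K'=\begin{bmatrix}0&(C_0-D_0K)\sigma\end{bmatrix},
\end{equation*}
where $\bar F_i=\pi(A_i-B_iK)\sigma$.

\emph{Step 3: the certificate.}
Let $P_{\cV}\succ0$ solve $F_{\cV}P_{\cV}+P_{\cV}F_{\cV}^\top=-I$, and take $P'=\mathrm{diag}(\mu P_{\cV},\bar P)$ in these coordinates. Consider the left side of \eqref{eq:lmi} for $(K',P')$. Its upper left block is $-\mu I$ plus a matrix independent of $\mu$, and its other blocks do not depend on $\mu$. Since $\bar F_i\bar P=\pi(A_i-B_iK)P\pi^\top$, its lower right block is $\pi\Theta_i\pi^\top\prec0$, where $\Theta_i$ is the left side of \eqref{eq:lmi} for $(K,P)$. By the Schur complement, $P'$ is a certificate for large $\mu$. Its value is
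\begin{equation*}
\Tr\big((C_0-D_0K)\sigma\bar P\sigma^\top(C_0-D_0K)^\top\big)\leq\alpha.\qedhere
\end{equation*}
\end{proof}

\begin{proposition}\label{prop:robust}
Every quadratically stabilizable polytope whose uncertainty has row rank $r$ is quadratically stabilized by a gain with at most $(r+2)n-1$ links. For all $n\geq1$ and $r\geq0$, there is such a polytope for which every gain that stabilizes all vertices has $(r+1)n$ links.
\end{proposition}

\begin{proof}
The first statement is Theorem \ref{thm:gc} with zero weights. For the second, take $m=M=r+1$, let every $A_i$ be the upper shift matrix, and let $B_i=e_ne_i^\top\in\R^{n\times m}$. This is a chain of integrators driven by an unknown one of $r+1$ actuators, and its uncertainty has row rank $r$. The characteristic polynomial at vertex $i$ is $s^n+\sum_{j=1}^nK_{ij}s^{j-1}$. If all vertices are stable, then all $K_{ij}$ are positive. Conversely, if all rows of $K$ equal one stabilizing row, then all closed-loop matrices coincide, so $K$ is quadratically stabilizing.
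\end{proof}

\section{Connection with the Penalized Problem and Distributed Controllers}\label{sec:link}

The first statement of Theorem \ref{thm:main} and Theorem \ref{thm:gc} describe the same kind of distributed controller. A few actuators serve as hubs and may read the whole state. All other actuators together use fewer than $2n$ links, whose weights are computed once from the plant. Only the hubs are retuned when the design changes.

No structure is imposed on the Lyapunov matrix. One may solve the standard semidefinite program for $J_{\rm g}$ and then apply \eqref{eq:Kgc}. By contrast, \eqref{eq:lmi} has no diagonal solution as soon as some $B_i$ has a zero $j$-th row and $(A_i)_{jj}\geq0$, as its $(j,j)$ entry shows. The consequences for problem \eqref{eq:pen} are as follows.

\begin{corollary}\label{cor:gamma}
Let $J^*$ be the infimum of $J$ over all gains, and suppose that it is finite.
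\begin{enumerate}
\item For every $\gamma\geq0$, the optimal value of \eqref{eq:pen} is at most $J^*+\gamma(q+2)n$ if $J=J_{\rm g}$, and at most $J^*+\gamma(q+2\ell+1)n$ if $J=J_{\rm wc}$ and $\ell\geq1$.
\item Let $J=J_{\rm g}$, with arbitrary weights. For all sufficiently large $\gamma$, every minimizer of \eqref{eq:pen} has at most $(r+2)n-1$ links.
\end{enumerate}
\end{corollary}

\begin{proof}
The first statement follows from Theorem \ref{thm:gc} and Corollary \ref{cor:wc}. For the second, Proposition \ref{prop:robust} gives $K'$ with $\Vert K'\Vert_0\leq(r+2)n-1$ and $J_{\rm g}(K')<\infty$. If $\gamma>J_{\rm g}(K')$, every gain with more links than $K'$ has a larger objective value.
\end{proof}

\begin{remark}
If $D_0^\top D_0\succ0$, as is assumed in \cite{FNZ}, then $q\geq m$ and only the second statement is informative. This cannot be avoided: for a known plant under Assumption 1 of \cite{FNZ}, the optimal gain is unique, so no link can be removed at equal cost. Our savings at equal cost come from directions that the cost does not see. We give no bound on the condition number of $T$, and unweighted states and inputs may become large.
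\end{remark}

\section{Numerical Examples}\label{sec:ex}

Both examples can be checked in exact arithmetic.

\textbf{Example 1:} Let $A=0$, $B=I_4$, $E=e_1$, $C=e_1^\top$ and $D=0$, so that $\ell=q=1$. The gain given by $u_1=0$, $u_2=x_1$, $u_3=x_2$, $u_4=x_3$ satisfies the hypotheses of Lemma \ref{lem:map}(a) with $h=4$ and $\cI=\{3,4\}$. A generic gain is therefore equivalent to one with $u_3=x_2$ and $u_4=x_3$. For instance,
\begin{equation*}
K=\begin{bmatrix}2&2&1&1\\-1&8&4&1\\1&-9&-4&-1\\1&-8&-5&-1\end{bmatrix},\quad
K'=\begin{bmatrix}2&0&0&1\\-1&3&3&1\\0&-1&0&0\\0&0&-1&0\end{bmatrix},\quad
T=\begin{bmatrix}1&0&0&0\\0&1&0&0\\0&1&1&0\\0&2&1&1\end{bmatrix}
\end{equation*}
satisfy $K'T=TK$, $Te_1=e_1$ and $e_1^\top T=e_1^\top$. Both gains are stabilizing, and
\begin{equation*}
G_K(s)=G_{K'}(s)=\frac{(s+1)^3}{s^4+5s^3+9s^2+7s+3}.
\end{equation*}
They also tolerate exactly the same perturbations of the $(1,1)$ entry of $A$.

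\textbf{Example 2:} Let $B=I_n$, let all entries of $A$ equal one, and let $K=A+I_n$. Then $F_K=-I_n$ is similar only to itself, so the only gain equivalent to $K$ is $K$, with $n^2$ links. Genericity therefore cannot be dropped from Theorem \ref{thm:main}. Theorem \ref{thm:every} still reproduces the poles and the transfer function, with $O(n\log n)$ links when $\ell=q=1$.

\section{Conclusion}

A closed loop with $\ell$ disturbance channels and $q$ output channels can be realized with a number of links of order $(q+\ell)n$, however many actuators there are. This holds exactly for generic gains, and up to a logarithmic factor for the poles and transfer matrix of every gain. For quadratic stabilization under uncertainty of row rank $r$, the worst-case number of links is determined to within $n-1$. Three questions remain open: whether the logarithm in Theorem \ref{thm:every} is needed, where the truth lies between $(r+1)n$ and $(r+2)n-1$, and how the size of the sparse gain can be traded against additional hubs.

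\end{document}
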